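# Off-Diagonal Coherence and the Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method recovers a rank-$r$ matrix exactly once the number of uniformly sampled columns is of order $a\log r$, where $a$ is the rank times the coherence. No better bound is possible in terms of $a$ and $r$ alone. We show that the logarithm belongs to a second parameter $b\le a$, the off-diagonal coherence, which can be as small as about $\sqrt a$. When $b$ is below $a$ by a polylogarithmic factor, $a+O(b\sqrt{\log n})$ of the $n$ columns suffice. The leading constant and the order of the second term are both optimal. The proof shows that a uniform sample of this size contains a sample of a determinantal point process. This fact does not require low rank, and it also gives upper and lower bounds on the expected Nyström error of full-rank matrices.

## 1 Introduction

Kernel matrices built from large datasets are often too large to store or factor. The Nyström method (Williams and Seeger, 2000) replaces such a matrix $G\in\mathbb R^{n\times n}$ by an approximation computed from $l$ of its columns, usually chosen uniformly at random. Its cost is governed by $l$, so it matters how small $l$ can be.

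Talwalkar and Rostamizadeh (2010) tied this question to coherence. They proved that a matrix of rank $r$ is recovered exactly, with probability $1-\delta$, from $O(r\mu^2\log(r/\delta))$ columns, where $\mu/\sqrt n$ bounds the entries of its singular vectors. Let $P$ be the orthogonal projector onto the range of $G$. Later work replaced $r\mu^2$ by the smaller number $a=n\max_iP_{ii}$ (Gittens, 2011; Mackey et al., 2011; Ipsen and Wentworth, 2014). The matrix Chernoff inequality (Tropp, 2012) shows that $a\log(r/\delta)$ columns suffice.

This cannot be improved as a function of $a$. Consider the matrix with $r$ diagonal blocks
$$
G=\operatorname{diag}(\mathbf 1\mathbf 1^\top,\dots,\mathbf 1\mathbf 1^\top),\qquad \mathbf 1\in\mathbb R^{n/r}. \tag{1}
$$
It has $a=r$, the smallest possible value. Recovery needs a column from every block, which takes about $r\log r$ draws when $n$ is large. Hariri (2026) shows that the logarithm persists for every nonadaptive sampling design, even one that knows all the $P_{ii}$. Yet on five of their six datasets, Talwalkar and Rostamizadeh observed exact recovery with $l$ barely above $r$.

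In (1), some off-diagonal entries of $P$ are as large as the diagonal ones. We therefore also use $b=n\max_{i\ne j}|P_{ij}|$. This quantity appears in the strong incoherence condition of Candès and Tao (2010). It also appears in norm bounds for random submatrices (Tropp, 2008; Chrétien and Darses, 2012), but those bounds keep a logarithm on the term corresponding to $a$. Limit laws for the spectra of random subframes (Farrell, 2011; Kunisky, 2023) have no such logarithm, but a limiting spectral distribution determines the rank only up to $o(n)$.

Our main result (Theorem 4) is that, for $a\le n/2$, recovery is exact with probability $1-\delta$ as soon as
$$
l\ \ge\ a+\min\Big\{\sqrt{2abL_0}+bL_0,\ \ c_0\Big(b\sqrt L+\frac{b^2}{a}L^4\Big)\Big\}.
$$
Here $L_0=\log(2r/\delta)$, $L=\log(3n/\delta)$, and $c_0$ is an absolute constant. No other assumption is made on $G$. The first expression matches the known bound to first order when $b=a$, and gives $l=(1+o(1))a$ whenever $bL_0=o(a)$. The second identifies the next term: some matrices require $a+\Omega(b\sqrt{\log n})$ columns (Theorem 5).

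The second expression comes from a stronger statement, that the uniform sample contains a determinantal sample (Theorem 3). The closest earlier result is that of Barthelmé et al. (2023), building on Dereziński et al. (2019). They find a determinantal sample of size $r$ inside $O(r\log r)$ independent draws. Our containment holds for kernels of any rank, so it also yields bounds in the full-rank setting (Theorem 6).

Section 2 fixes notation and recalls the facts we use. Section 3 proves the low-rank bounds and their optimality. Section 4 treats full-rank matrices.

## 2 Preliminaries

Let $G=X^\top X\in\mathbb R^{n\times n}$ be a nonzero symmetric positive semidefinite (SPSD) matrix of rank $r$. Write its thin SVD as $G=V_r\Sigma V_r^\top$ and put $P=V_rV_r^\top$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $\circ$ for the entrywise product, and $M_{AA}$ for a principal submatrix. Throughout, $0<\delta<1$, and $L_0$ and $L$ are as above. A *Bernoulli($p$) set* contains each index independently with probability $p$.

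We use Freedman's (1975) inequality in the following form. A martingale started at $0$, with increments at most $c$ in absolute value and total conditional variance at most $V$, ends above $\sqrt{2Vx}+cx$ with probability at most $e^{-x}$.

### 2.1 Nyström method

For $S\subseteq[n]$, let $C$ consist of the columns of $G$ indexed by $S$, and let $W=G_{SS}$. The Nyström approximation is $\widetilde G_S=CW^+C^\top$. If $\Pi_S$ projects onto the span of the corresponding columns of $X$, then
$$
G-\widetilde G_S=X^\top(I-\Pi_S)X. \tag{2}
$$
The error therefore lies between $0$ and $G$ and decreases as $S$ grows.

A *uniform $l$-sample* is a uniformly random subset of $[n]$ of size $l$. Results for uniform $l$-samples also apply to sampling with replacement, conditionally on obtaining $l$ distinct columns. Since $l$ is a median of the binomial law with parameters $n$ and $l/n$, every monotone event $\mathcal E$ satisfies
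$$
\Pr_{\text{uniform } l\text{-sample}}[\mathcal E]\ \le\ 2\Pr_{\text{Bernoulli}(l/n)}[\mathcal E]. \tag{3}
$$

### 2.2 Coherence

**Definition 1.** The *diagonal coherence*, *off-diagonal coherence* and *coherence profile* of $G$ are
$$
a=n\max_iP_{ii},\qquad b=n\max_{i\ne j}|P_{ij}|,\qquad \tau_j=\max_{|A|=j}\|P_{AA}\|\quad(\tau_0=0).
$$

With $\mu=\sqrt n\max_{i,j}|(V_r)_{ij}|$, we have $r\le a\le r\mu^2$. Since $P$ is SPSD and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$,
$$
\sqrt{a(1-a/n)}\ \le\ b\ \le\ a. \tag{4}
$$
Gershgorin's theorem gives $\tau_j\le(a+(j-1)b)/n$.

### 2.3 Determinantal samples

A *kernel* is a real symmetric matrix with $0\preceq K\preceq I$. We write $Y\sim\mathrm{DPP}(K)$ if $\Pr[A\subseteq Y]=\det K_{AA}$ for all $A$. The following facts are standard (Lyons, 2003; Hough et al., 2006; Kulesza and Taskar, 2012).

- **(D1)** The complement of $Y$ has kernel $I-K$. For diagonal $0\preceq D\preceq I$, keeping each $i\in Y$ independently with probability $D_{ii}^2$ gives kernel $DKD$.
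- **(D2)** Suppose $0<K_{kk}<1$. Given $\xi=\mathbf 1\{k\in Y\}$, the set $Y\setminus\{k\}$ is determinantal with kernel
$$K'_{ij}=K_{ij}-\frac{\xi-K_{kk}}{K_{kk}(1-K_{kk})}K_{ik}K_{kj},\qquad i,j\ne k.$$
If $K_{kk}\in\{0,1\}$, the new kernel is the restriction of $K$.
- **(D3)** If $K$ is a projector of rank $m$, then $|Y|=m$. To generate $Y$, start from $Q=K$ and repeat $m$ times: select $i$ with probability $Q_{ii}/\operatorname{tr}Q$, and replace $Q$ by the projector $Q-Qe_ie_i^\top Q/Q_{ii}$.

## 3 Low-rank, low-coherence bounds

### 3.1 Nyström method bound

Exact recovery depends only on the rank of the sample.

**Theorem 1** (Kumar et al., 2009). *The equality $\widetilde G_S=G$ holds if and only if the rows of $V_r$ indexed by $S$ have rank $r$.*

*Proof.* Take $X=\Sigma^{1/2}V_r^\top$ in (2). The error vanishes exactly when $\Pi_S=I_r$. ∎

Truncating $W$ to any rank at least $r$ leaves it unchanged, so the results of this section also cover the truncated Nyström method. We estimate the probability of the event in Theorem 1 in two ways.

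#### Probability of a spanning subset

The first estimate uses the $p$-biased Fourier expansion (O'Donnell, 2014). We expand the projector onto the directions that the sample misses and compare the weights of consecutive degrees.

**Theorem 2.** *Let $S$ be a Bernoulli($p$) set with $0<p<1$. Then*
$$
\Pr[\widetilde G_S\ne G]\le \mathbb E[r-\operatorname{rank}W]\le\frac rZ,\qquad
Z=\sum_{k=0}^n\prod_{j=1}^k\frac{p(1-\tau_{j-1})}{(1-p)\tau_j}.
$$

*Proof.* Let $F$ be the orthogonal projector onto $\{x\in\operatorname{range}G: x_i=0\text{ for all }i\in S\}$. Its trace is $r-\operatorname{rank}W$, and the first inequality follows from Theorem 1.

Put $\chi_i=(\mathbf 1\{i\in S\}-p)/\sqrt{p(1-p)}$. The products $\prod_{i\in A}\chi_i$ form an orthonormal basis, so $F=\sum_AF_A\prod_{i\in A}\chi_i$ for matrices $F_A$ whose columns lie in $\operatorname{range}G$. Let $w_k=\sum_{|A|=k}\|F_A\|_F^2$.

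Row $i$ of $F$ vanishes whenever $i\in S$, that is, whenever $\chi_i=\sqrt{(1-p)/p}$. Comparing coefficients in the other variables gives
$$
\sqrt p\;e_i^\top F_A=-\sqrt{1-p}\;e_i^\top F_{A\cup\{i\}}\qquad(i\notin A).
$$
Take squared norms and sum over $|A|=k-1$ and $i\notin A$. Every $x\in\operatorname{range}G$ satisfies $\sum_{i\in A}x_i^2\le\tau_{|A|}\|x\|^2$, so
$$
p(1-\tau_{k-1})\,w_{k-1}\le(1-p)\,\tau_k\,w_k .
$$
By Parseval's identity, $\mathbb E\operatorname{tr}F=\sum_kw_k\ge Zw_0$. The matrix $F_\emptyset=\mathbb EF$ is SPSD of rank at most $r$, so $w_0\ge(\mathbb E\operatorname{tr}F)^2/r$. Hence $\mathbb E\operatorname{tr}F\le r/Z$. ∎

For the matrix (1), with $m=n/r$, we have $\tau_j=\min(1,j/m)$ and $Z=(1-p)^{-m}$. The second inequality of Theorem 2 is then an equality for every $p$.

#### A determinantal subset of the sample

The second estimate constructs a determinantal sample inside $S$. We begin with a crude containment, a variant of the rejection argument of Barthelmé et al. (2023).

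**Lemma 1.** *Let $K$ be a kernel on $m$ indices with all $K_{ii}\le\theta$. Then $Y\sim\mathrm{DPP}(K)$ can be coupled with a Bernoulli($1-e^{-\theta L}$) set that contains it with probability at least $1-me^{-L}$.*

*Proof.* The matrix
$$\begin{pmatrix}K&(K-K^2)^{1/2}\\(K-K^2)^{1/2}&I-K\end{pmatrix}$$
is a projector of rank $m$. Its determinantal sample, restricted to the original indices, has kernel $K$.

We run (D3) for this projector in continuous time. Give each original index a Poisson clock of rate $\theta$ and each new index a clock of rate $1$. When clock $i$ rings, select $i$ with probability $Q_{ii}$ divided by the rate of the clock. This is at most $1$, because the diagonal of $Q$ never increases.

Selections occur at total rates $m,m-1,\dots,1$. The finishing time thus has the law of the maximum of $m$ independent standard exponentials, and exceeds $L$ with probability at most $me^{-L}$. The required set consists of the original indices whose clocks ring by time $L$. ∎

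We will use Lemma 1 only on a small fraction of the indices. The others are revealed one at a time using (D2). Launay et al. (2020) dominate a determinantal process in this sequential way, using worst-case conditional probabilities in a fixed order. We use a random order and show that the conditional probabilities barely move. This two-stage plan resembles couplings for random regular graphs (Kim and Vu, 2004; Dudek et al., 2017).

Fix numbers $0<a<n$ and $b\ge\sqrt v$, where $v=a(1-a/n)$. Put
$$
\tau=\frac an,\qquad \sigma=\tau(1-\tau),\qquad
\phi_m=\frac{b^2}{v^2}\cdot\frac nm,\qquad u_m=\sigma\phi_m,\qquad \Lambda_m=100\sqrt{L\phi_m}.
$$
Let $\varepsilon\le10^{-4}$ be an absolute constant, to be chosen in Lemma 3. Let $m_0$ be the least positive integer with $\Lambda_{m_0}L\le\varepsilon$, or $n$ if that integer exceeds $n$. In Lemmas 2 and 3 we assume $m_0<n$, and the constants in $O(\cdot)$ are absolute and independent of $\varepsilon$.

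Start from a kernel on $[n]$ whose diagonal entries all equal $\tau$ and whose other entries are at most $b/n$ in absolute value. A *state* of size $m$ consists of the set $R$ of $m$ unrevealed indices and the conditional kernel $K$ on $R$. A *step* picks $k\in R$ uniformly and reveals $\xi=\mathbf 1\{k\in Y\}$.

In each state, define matrices $H$ and $T$ on $R$ by
$$
H_{ij}=K_{ij}/\sigma\ \ (i\ne j),\qquad H_{ii}=0,\qquad T_{ij}=\sigma H_{ij}^2 .
$$
Their columns are $h_i$ and $t_i$. By (D2), a step replaces $K$ by
$$
K'_{ij}=K_{ij}-\sigma\zeta H_{ik}H_{kj}\quad(i,j\ne k),\qquad
\zeta=\frac{\sigma(\xi-K_{kk})}{K_{kk}(1-K_{kk})}. \tag{5}
$$
The variance of this update is controlled by $f_i=\|t_i\|^2$. The growth of $f_i$ is controlled in turn by $g_i=\|Tt_i\|^2$, and we will see that no third quantity is needed. Call a state of size $m$ *good* if, for all $i,j\in R$,
$$
|K_{ii}-\tau|\le\sigma\Lambda_m,\qquad |H_{ij}|\le\Lambda_m,\qquad f_i\le202u_m,\qquad g_i\le2u_m .
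$$

**Lemma 2.** *Condition on a good state of size $m>m_0$. Write $\Lambda=\Lambda_m$ and $u=u_m$, and fix $i\in R$. There are random variables $D^f$ and $D^g$, determined by the step and zero when $k=i$, such that $f_i'\le f_i+D^f$ and $g_i'\le g_i+D^g$ when $k\ne i$. They satisfy*
$$
m\,\mathbb ED^f\le200u+O(\Lambda u),\qquad m\,\mathbb ED^g\le g_i+O(\Lambda u).
$$
*Moreover, $|D|=O(\Lambda u)$ and $m\,\mathbb ED^2=O(\Lambda u^2)$ for $D\in\{D^f,D^g\}$.*

*Proof.* Let $\mathbb E_k$ denote expectation given $k$. For a vector or scalar $x$ that depends on the step, put $\|x\|_*^2=\sum_{k\ne i}\mathbb E_k\|x\|^2$.

*Basic bounds.* Since $\sigma\Lambda^2=10^4Lu$ and $\Lambda L\le10^{-4}$,
$$
u\le\sigma\Lambda^2,\qquad \sigma\Lambda^4\le\Lambda u. \tag{6}
$$
In a good state $|K_{kk}(1-K_{kk})-\sigma|\le\sigma\Lambda$. With $\rho_k=\sigma/(K_{kk}(1-K_{kk}))$, this gives
$$
\mathbb E_k\zeta=0,\qquad \mathbb E_k\zeta^2=\sigma\rho_k,\qquad |\zeta|\le\rho_k\le1+2\Lambda\le2,\qquad \mathbb E_k\zeta^4\le8\sigma .
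$$
Because $K^2\preceq K$, each row of $T$ sums to at most $1+\Lambda$, so $\|T\|\le1+\Lambda$. Because $\sigma H$ is the difference between $K$ and its diagonal, $\|\sigma H\|\le1$.

*The linear part of the update.* Let $B_k=\sigma\operatorname{diag}(h_k)H\operatorname{diag}(h_k)$. Then
$$
\|B_k\|\le\Lambda^2,\qquad \|B_ke_i\|^2=H_{ik}^2\langle t_k,t_i\rangle. \tag{7}
$$
For every fixed vector $w$ and every $j\in R$, we have $\langle w,B_ke_j\rangle=H_{jk}\,(\sigma H(w\circ h_j))_k$. Therefore
$$
\sum_k\sigma\langle w,B_ke_j\rangle^2\le\sigma\Lambda^2\|w\circ h_j\|^2=\Lambda^2\sum_{j'}T_{jj'}w_{j'}^2. \tag{8}
$$
We use (8) in three ways. We sum it over $j$. We take $j=i$ and sum over all columns $w$ of $T$. Finally, we take $j=i$ and $w=t_i$, and apply $T_{ij'}\le\sigma\Lambda^2$ and (6). The results are
$$
\sum_k\sigma\|B_kw\|^2=O(\Lambda^2)\|w\|^2,\quad
\sum_k\sigma\|TB_ke_i\|^2=O(\Lambda^2u),\quad
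\sum_k\sigma\langle t_i,B_ke_i\rangle^2=O(\Lambda u^2). \tag{9}
$$

*Definition of the increments.* Let $k\ne i$, and set
$$
J=I-e_ke_k^\top,\qquad \Delta=-2\zeta B_k+\frac{\zeta^2}{\sigma}t_kt_k^\top,\qquad \widehat T=JTJ+\Delta .
$$
Row and column $k$ of the symmetric matrix $\Delta$ vanish. Pad the new matrix $T'$ with a zero row and column at $k$. By (5), $\widehat T$ agrees with $T'$ off the diagonal, and its diagonal is nonnegative. Thus $0\le T'\le\widehat T$ entrywise, and so $f_i'\le\|\widehat Te_i\|^2$ and $g_i'\le\|\widehat T^2e_i\|^2$.

Write $z=Tt_i$. Multiplying out,
$$
\begin{aligned}
\widehat Te_i&=Jt_i+x,& x&=\Delta e_i,\\
\widehat T^2e_i&=Jz+y,& y&=-T_{ik}t_k+JTx+\Delta t_i+\Delta x .
\end{aligned}
$$
Since $x_k=y_k=0$, we may take
$$
D^f=-T_{ik}^2+2\langle t_i,x\rangle+\|x\|^2,\qquad
D^g=-z_k^2+2\langle z,y\rangle+\|y\|^2. \tag{10}
$$

*Sizes and variances.* By (6) and (7), $\|\Delta\|=O(\Lambda^2)$ and $\|x\|=O(\Lambda\sqrt u)$. It follows that $\|y\|=O(\Lambda\sqrt u)$. For fixed $w$, the quadratic part of $\Delta$ satisfies
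$$
\Big\|\frac{\zeta^2}{\sigma}t_kt_k^\top w\Big\|_*^2\le\frac8\sigma\sum_kf_k(Tw)_k^2=O(\Lambda^2)\|Tw\|^2 .
$$
For $w=e_i$ this is $O(\Lambda^2u)$. Combining it with (7) and (9), we obtain
$$
\begin{aligned}
\|x\|_*^2&\le16\langle t_i,Tt_i\rangle+O(\Lambda^2u)=O(u),&\|\Delta w\|_*^2&=O(\Lambda^2)\|w\|^2,\\
\|Tx\|_*^2&=O(\Lambda^2u),&\|\langle t_i,x\rangle\|_*^2&=O(\Lambda u^2).
\end{aligned} \tag{11}
$$
Also $\|T_{ik}t_k\|_*^2=O(u^2)=O(\Lambda^2u)$. Adding the four terms of $y$ gives $\|y\|_*^2=O(\Lambda^2u)$, and hence $\|\langle z,y\rangle\|_*^2=O(\Lambda^2u^2)$.

Every entry of $t_i$ and of $z$ is $O(\sigma\Lambda^2)$, since $z_k=\langle t_k,t_i\rangle\le202u$. By (6), the square of each such entry is $O(\Lambda u)$. Consequently $\sum_kT_{ik}^4$ and $\sum_kz_k^4$ are $O(\Lambda u^2)$. Substituting these estimates in (10) gives $|D|=O(\Lambda u)$ and $m\,\mathbb ED^2=O(\Lambda u^2)$.

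*Means.* We have $\mathbb E_k\Delta=\rho_kt_kt_k^\top$. By (10), (11) and $\langle t_i,Tt_i\rangle\le\sqrt{f_ig_i}$,
$$
m\,\mathbb ED^f\le-f_i+20\sqrt{f_ig_i}+O(\Lambda u)\le100g_i+O(\Lambda u)\le200u+O(\Lambda u).
$$

For $D^g$, consider the contributions of the four terms of $y$ to $\sum_{k\ne i}\mathbb E_k\langle z,y\rangle$.

- The first contributes $-\langle t_i,Tz\rangle=-g_i$.
- The second and third each contribute at most $(1+2\Lambda)\langle z,Tz\rangle\le g_i+O(\Lambda u)$. All entries involved are nonnegative, so dropping $J$ or adding the term $k=i$ can only increase these sums.
- The fourth contributes at most $\|\Delta z\|_*\|x\|_*=O(\Lambda u)$.

Hence
$$
m\,\mathbb ED^g\le-(g_i-z_i^2)+2g_i+O(\Lambda u)+\|y\|_*^2=g_i+O(\Lambda u).\qquad∎
$$

**Lemma 3.** *If $\varepsilon$ is a small enough absolute constant, then with probability at least $1-\delta/3$ the states of sizes $n,n-1,\dots,m_0$ are all good.*

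*Proof.* Initially $|H_{ij}|\le\sqrt{\phi_n}$ and the rows of $T$ sum to at most $1$. So $g_i\le f_i\le u_n$, and the first state is good.

Fix $m$ with $m_0\le m<n$, and consider the steps taken from sizes $s=n,\dots,m+1$. Each increment below is set to zero once a bad state has occurred or one of its indices has been revealed. We apply Freedman's inequality, with exponent $3L$, to the centered increments. Note that
$$
\sum_{s>m}\frac{\phi_s}s\le\phi_m,\qquad\sum_{s>m}\frac{\Lambda_s}s\le2\Lambda_m,\qquad \Lambda_mL\le\varepsilon .
$$
The next three conclusions hold outside the exceptional events of that inequality. They concern indices still unrevealed at size $m$, and assume that all earlier states were good.

*Entries.* For any $i$ and $j$, equal or not, $K_{ij}/\sigma$ has increments $-\zeta H_{ik}H_{kj}$. These are centered and bounded by $2\Lambda_m^2$. Their conditional variance is at most $2\langle t_i,t_j\rangle/(\sigma s)\le404\phi_s/s$. The total change is therefore at most
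$$
\sqrt{2424L\phi_m}+6L\Lambda_m^2\le(1/2+6\varepsilon)\Lambda_m .
$$
Since $\sqrt{\phi_n}\le\Lambda_m/100$, the first two conditions for a good state hold at size $m$.

*The quantities $f_i$.* By Lemma 2, the conditional means of $D^f$ sum to at most $(200+O(\varepsilon))u_m$. The centered increments are $O(\Lambda_mu_m)$, with total variance $O(\Lambda_mu_m^2)$. Thus $f_i\le(201+O(\sqrt\varepsilon))u_m$.

*The quantities $g_i$.* The number $U=su_s$ does not depend on $s$. In one step, $sg_i$ increases by at most $(s-1)D^g-g_i$. By Lemma 2, this has conditional mean at most $O(\Lambda_sU/s)$. Its centered part is $O(\Lambda_sU)$, with variance $O(\Lambda_sU^2/s)$. Thus at size $m$ we have $mg_i\le(1+O(\sqrt\varepsilon))U$, that is, $g_i\le(1+O(\sqrt\varepsilon))u_m$.

For small $\varepsilon$, these conclusions show that there is no first bad state. There are at most $4n^3$ exceptional events, each of probability at most $e^{-3L}=\delta^3/(27n^3)$. ∎

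We now combine the two stages. Define
$$
\omega(a,b)=b\sqrt L+\frac{b^2L^4}{a(1-a/n)}.
$$

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $0<a<n$ and $b^2\ge a(1-a/n)$. Let $K$ be a kernel on $[n]$ with $K_{ii}\le a/n$ for all $i$ and $|K_{ij}|\le b/n$ for all $i\ne j$. If $a+c\,\omega(a,b)\le l\le n$, then $Y\sim\mathrm{DPP}(K)$ and a uniform $l$-sample $S$ can be coupled so that $\Pr[Y\subseteq S]\ge1-\delta$.*

*Proof.* We first equalize the diagonal. Let $D$ be the positive diagonal matrix with $D_{ii}^2=(1-\tau)/(1-K_{ii})\le1$. The kernel $I-D(I-K)D$ has constant diagonal $\tau$, and its off-diagonal entries are no larger in absolute value than those of $K$. By (D1), its sample can be coupled to contain $Y$. So we may assume that $K_{ii}=\tau$ for all $i$.

*First stage.* We build a set $S_0$ while revealing $Y$. At each size $m>m_0$, draw an independent uniform variable $\eta_m\in[0,1]$. Put the chosen index $k$ in $Y$ if $\eta_m\le K_{kk}$, and in $S_0$ if $\eta_m\le p_m:=\tau+\sigma\Lambda_m$. In a good state the first event implies the second. If $m_0=n$, this stage is empty.

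*Second stage.* On the last $m_0$ indices, let $S_0$ be, conditionally on the past, a Bernoulli($p_*$) set with $p_*=\min(1,\tau+4\sigma L)$. If $\tau>1/2$, then $p_*=1$ and this set contains the rest of $Y$. If $\tau\le1/2$, then $p_*\ge1-e^{-2\tau L}$. When the remaining diagonal is at most $2\tau$, as it is in a good state, Lemma 1 couples this set to contain the rest of $Y$ except with probability $ne^{-L}=\delta/3$. Together with Lemma 3, this gives $\Pr[Y\not\subseteq S_0]\le2\delta/3$.

*The law of $S_0$.* The order is uniformly random and the probabilities $p_m,p_*$ are deterministic. So the law of $S_0$ is invariant under permutations, and $|S_0|$ is a sum of independent Bernoulli variables. Write its mean as $a+M$. Since $b^2n/v^2\ge1$, we have $m_0=O(L^3b^2n/v^2)$. Using $\sigma n=v$,
$$
0\le M\le\sum_{m=1}^n\sigma\Lambda_m+4\sigma Lm_0\le200\,b\sqrt L+O(b^2L^4/v)=O(\omega(a,b)).
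$$
For $p\ge\tau$ we have $p(1-p)\le\sigma+(p-\tau)$, so the variance of $|S_0|$ is at most $v+M$. Except with probability $e^{-L}\le\delta/3$,
$$
|S_0|\le a+M+\sqrt{2(v+M)L}+L\le a+c\,\omega(a,b),
$$
where the last step uses $v\le b^2$.

Finally, obtain $S$ from $S_0$ by adding or deleting uniformly random indices until the size is $l$. Permutation invariance makes $S$ a uniform $l$-sample, and $S_0\subseteq S$ whenever $|S_0|\le l$. ∎

#### Sampling bound

**Theorem 4.** *Let $G\in\mathbb R^{n\times n}$ be an SPSD matrix of rank $r$, with coherences $a<n$ and $b$ as in Definition 1. Let $S$ be a uniform $l$-sample. Then $\widetilde G_S=G$ with probability at least $1-\delta$ if either*
$$
l\ \ge\ a+\sqrt{2ab\log(2r/\delta)}+b\log(2r/\delta) \tag{12}
$$
*or*
$$
l\ \ge\ a+c\left(b\sqrt{\log(3n/\delta)}+\frac{b^2\log^4(3n/\delta)}{a(1-a/n)}\right). \tag{13}
$$

*Proof.* The case $l=n$ is trivial, so let $p=l/n<1$.

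Assume (12), and put $k=\lfloor(l-a)/b\rfloor+1$. For $1\le j\le\min(k,n)$ we have $\tau_j\le(a+(j-1)b)/n\le p$. Since $\tau_n=1$, it follows that $k<n$. Keeping only the $k$th term of $Z$,
$$
\log Z\ge\sum_{j=0}^{k-1}\log\frac l{a+jb}\ge\int_0^{(l-a)/b}\log\frac l{a+tb}\,dt=\frac{l-a-a\log(l/a)}b .
$$
Let $s=\sqrt{2bL_0/a}$. Condition (12) says that $l/a\ge1+s+s^2/2$. The last expression in the display increases with $l\ge a$, and $\log(1+s+s^2/2)\le s$. Hence $\log Z\ge as^2/(2b)=L_0$. By Theorem 2 and (3), the failure probability is at most $2re^{-L_0}=\delta$.

Now assume (13). By (4), Theorem 3 applies to $K=P$. Almost surely $|Y|=r$ and $\det P_{YY}>0$, so the rows of $V_r$ indexed by $Y$ have rank $r$. Theorem 1 gives exact recovery whenever $Y\subseteq S$. ∎

For example, the strong incoherence condition of Candès and Tao (2010) requires $|P_{ij}-\frac rn\mathbf 1\{i=j\}|\le\mu_1\sqrt r/n$. If this holds and $a\le n/2$, then (13) asks for only $r+O(\mu_1\sqrt{rL}+\mu_1^2L^4)$ columns. The bounds in terms of $a$ alone ask for at least $r\log r$.

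### 3.2 Lower bound

We use two known results. First, if $d\ge4$ is a power of $4$, then $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al., 1997). Second, consider a binomial variable with success probability at most $1/2$ and mean $M$. If $0<\eta\le1/2$ and $\eta^2M\ge3$, then it is at most $(1-\eta)M$ with probability at least $e^{-9\eta^2M}$ (Klein and Young, 2015).

**Theorem 5.** *Let $d$ be a power of $4$. Let $q$, $N$ and $n$ be integers with $3\le q\le d/2+1$, $100\le\log N\le d$ and $n\ge Nqd$. There is an $n\times n$ SPSD matrix of rank $Nd$, with $a=n/q$ and $b=a/\sqrt d$, for which a uniform $l$-sample with*
$$
l\le a+\tfrac1{10}\,b\sqrt{\log N}
$$
*gives exact recovery with probability at most $2e^{-\sqrt N}$.*

*Proof.* Let the columns of $\Phi\in\mathbb R^{d\times qd}$ be $q$ of the bases above. Then $\Phi^\top\Phi/q$ is a projector of rank $d$. Let $G$ be the direct sum of $N$ copies of it, padded with zeros. Its coherences are as stated. Exact recovery requires at least $d$ sampled columns in each block.

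Put $t=\sqrt{d\log N}/10\le d/10$ and $p=(d+t)/(qd)$, so that $l/n\le p\le1/2$. For a Bernoulli($p$) set, the block counts are independent binomial variables with mean $M=d+t$. With $\eta=2t/M\le1/5$, we have $3\le\eta^2M\le0.04\log N$. Each count is therefore at most $d-t$ with probability at least $N^{-0.36}$. So recovery has probability at most $\exp(-N^{0.64})$. Monotonicity in $p$ and (3) finish the proof. ∎

Fix $\delta$, and take $N\ge n^{\Omega(1)}$ and $d\ge\log^7n$. The term in (13) containing $b^2$ is then $O(b\sqrt{\log n})$. For these parameters, Theorems 4 and 5 show that the worst-case number of columns needed for exact recovery is
$$
a+\Theta\big(b\sqrt{\log n}\big).
$$

## 4 Full-rank bounds

For $G$ of any rank and $\lambda>0$, the role of $P$ is played by the kernel $K_\lambda=G(G+\lambda I)^{-1}$. Its diagonal entries are the ridge leverage scores. Standard guarantees for uniform sampling require $l$ to exceed $n\max_i(K_\lambda)_{ii}$ by a logarithmic factor (Bach, 2013; Alaoui and Mahoney, 2015). A determinantal sample $Y\sim\mathrm{DPP}(K_\lambda)$ has expected size $\operatorname{tr}K_\lambda$ and satisfies the exact formula
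$$
\mathbb E[G-\widetilde G_Y]=\lambda K_\lambda \tag{14}
$$
(Dereziński et al., 2020; Fanuel et al., 2021). Theorem 3 transfers this formula to uniform sampling in both directions.

**Theorem 6.** *Let $a_-$ and $a_+$ be the smallest and largest diagonal entries of $nK_\lambda$. Let $b\ge\sqrt{a_+}$ bound the absolute values of its off-diagonal entries. Let $S$ be a uniform $l$-sample.*

1. *If $l\ge a_++c\,\omega(a_+,b)$, then $\mathbb E[G-\widetilde G_S]\preceq\lambda K_\lambda+\delta G$.*
2. *If $a_->0$ and $l\le a_--c\,\omega(a_-,b)$, then $\mathbb E[G-\widetilde G_S]\succeq\lambda K_\lambda-\delta G$.*

*Proof.* For the first claim, couple $S$ and $Y$ by Theorem 3. By (2),
$$
G-\widetilde G_S\preceq G-\widetilde G_Y+\mathbf 1\{Y\not\subseteq S\}\,G .
$$
Take expectations and use (14).

For the second claim, apply Theorem 3 to $I-K_\lambda$, with diagonal bound $n-a_-$ and sample size $n-l$. This is allowed because $\omega(n-a_-,b)=\omega(a_-,b)$. Taking complements and using (D1) gives a coupling with $\Pr[S\subseteq Y]\ge1-\delta$. Now exchange $S$ and $Y$ in the display. ∎

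Suppose that the ridge leverage scores are all equal, that $d_\lambda=\operatorname{tr}K_\lambda\le n/2$, and that $bL^2=o(d_\lambda)$. Then the expected error crosses $\lambda K_\lambda$, up to $\delta G$, at $l=(1\pm o(1))d_\lambda$. For such matrices, uniform and determinantal sampling need asymptotically the same number of columns.

## 5 Conclusion and future work

The logarithm in coherence bounds for the Nyström method multiplies the off-diagonal coherence $b$, while the diagonal coherence $a$ enters with constant one. When $b/a$ is at most $\log^{-7/2}n$ and $a\le n/2$, the excess over $a$ is $O(b\sqrt{\log n})$, and this order is attained. The same coupling controls the error for full-rank matrices.

Some questions remain open. We have not determined the optimal second-order term for larger values of $b/a$, and we do not expect the power $L^4$ in (13) to be sharp. Our constant $c$ is large, so (12) is the more useful bound at moderate sizes. Data with nearly duplicate points of high leverage have $b\approx a$, and Theorem 4 then gives no gain. It would be useful to replace the maximum in the definition of $b$ by an average, and to measure these quantities on real kernel matrices.
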